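\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{de}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\todis}{\stackrel{d}{\to}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pk}[1]{\mathbf{P}\{#1\}}

\begin{document}

\centerline{\Large Concomitants of extremes and conditional limits: a sharp converse}
\vskip 1cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\bf Abstract:} Let $X$ have a continuous distribution function and let $Y$ be a random vector in $\R^d$. We prove that $Y$ has a conditional limit given that $X$ is large if and only if the concomitants of the $d+1$ largest order statistics each converge in distribution under a common affine norming, the first limit not being concentrated on a hyperplane. For every $d$ this criterion fails with $d$ in place of $d+1$. For $d=1$ we determine exactly the limit laws for which the concomitant of the maximum suffices by itself. The Gaussian and Kotz laws are not among them. As an application we show that the Kotz approximation is necessary, and not only sufficient, for the top two concomitants to have independent Kotz limits.

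\section{Introduction}
Let $(X,Y)$ be a standard bivariate Gaussian vector with correlation $\rho\in(-1,1)$. Given $X>u$, the variable $Y-\rho u$ is asymptotically Gaussian as $u\to\infty$. The same limit appears for $Y_{[n:n]}-\rho\sqrt{2\ln n}$, where the concomitant $Y_{[i:n]}$ is the $Y$-value paired with the order statistic $X_{i:n}$ in a sample of size $n$. Berman (1983) extended the first fact to elliptical vectors with radius in the Gumbel max-domain of attraction. Hashorva (2008) extended both facts to a class of $W_p$ scale mixtures, for which the limit is a Kotz law, and found that the top concomitants are asymptotically independent.

In that paper the limit theorem for concomitants is deduced from the conditional one, and this is the usual pattern. Galambos (1987), Nagaraja and David (1994), Ledford and Tawn (1998) and Khorrami Chokami and Kratz (2023) derive the asymptotics of concomitants from assumptions on the conditional law or on the joint tail. The existence of a conditional limit is also the basic assumption of the conditional extreme value models of Heffernan and Tawn (2004) and Heffernan and Resnick (2007).

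Is this assumption necessary? For $Y=X$ it is, since maxima converge exactly when threshold exceedances do (Gnedenko (1943), Balkema and de Haan (1974), Pickands (1975)). We know of no earlier converse for general concomitants. The difficulty is that the value of $X$ is not recorded, as in selection procedures and ranked-set sampling, and that no regularity of the norming constants is known in advance.

We assume only that $X$ has a continuous distribution function, that the norming of $Y\in\R^d$ is affine, and that the limit of the top concomitant is not concentrated on a hyperplane. Our contributions are the following.\\
a) A conditional limit exists if and only if each of the top $d+1$ concomitants converges under a common norming. Joint convergence need not be assumed. In every dimension, convergence of each of the top $d$ concomitants is not enough.\\
b) For $d=1$ we find all laws $L$ such that convergence of the top concomitant to $L$ forces a conditional limit. They are the laws that fail an explicit condition of divisibility by gamma variables.\\
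c) In every dimension, asymptotic independence of the top two concomitants is equivalent to a conditional limit of product form. This yields a converse to the passage from the Kotz approximation to concomitants in Hashorva (2008).

Notation is fixed in Section 2. Sections 3, 4 and 5 contain the results a), b) and c), respectively. All proofs are in Section 6.

\section{Preliminaries}
Throughout, $X$ has a continuous distribution function $H$ and $Y$ takes values in $\R^d$, $d\ge1$. The variable $U:=1-H(X)$ is uniform on $(0,1)$. For a sample of $n$ independent copies of $(X,Y)$ we write
$$Y_{j,n}:=Y_{[n-j+1:n]}$$
for the concomitant of the $j$th largest $X$-value. By $\Gamma_1<\Gamma_2<\cdots$ we denote the points of a unit rate Poisson process on $(0,\infty)$, so that $\Gamma_k\sim Gamma(k,1)$.

Let $G$ be the group of invertible affine maps of $\R^d$, regarded as a group of $(d+1)\times(d+1)$ matrices. Its Lie algebra $\mathfrak g$ consists of the affine vector fields $A(y)=By+b$, and $e^{\tau A}$ is the flow of $A$. We write $gL$ for the image of a law $L$ under $g\in G$, and $L(f):=\int f\,dL$. A measure is {\it full} if it is not concentrated on an affine hyperplane.

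We use the convergence of types theorem in the following form (Billingsley (1966)). Suppose that $P_n\to L$ and $h_nP_n\to L'$ weakly, with $h_n\in G$ and $L,L'$ full. Then $(h_n)$ is relatively compact in $G$, and every limit point $h$ satisfies $hL=L'$. In particular, the {\it symmetry group} $\{g\in G:gL=L\}$ of a full law is compact. For $d=1$ it has at most two elements.

\begin{de}\label{de:CL}
The pair $(X,Y)$ has a conditional limit with norming $g_n\in G$ if, for every $t>0$, the law of $g_n^{-1}Y$ given $U\le t/n$ converges weakly to a probability law, and at least one of these limits is full.
\end{de}

For $d=1$ this is essentially the model of Heffernan and Resnick (2007) with $X$ standardised and with no mass escaping to infinity, as in Drees and Jan{\ss}en (2017).

Let $\M$ be the class of measures $\mu(dt,dy)=dt\,K_t(dy)$ on $(0,\infty)\times\R^d$, where $K_t$ is a probability kernel. We call $\mu$ full if its second margin is full. Put
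$$\mu_n(dt,dy):=n\,\pk{nU\in dt,\ g_n^{-1}Y\in dy},$$
and write $\mu_n\to\mu$ for weak convergence on each set $(0,c]\times\R^d$. Definition \ref{de:CL} says that $\mu_n\to\mu$ for some full $\mu\in\M$.

For $\mu\in\M$, $s>0$ and $j\ge1$ define the laws
\begin{equation}\label{eq:Lj}
L_j^\mu(s):=\int_0^\infty\frac{s^jt^{j-1}e^{-st}}{(j-1)!}\,K_t\,dt .
\end{equation}
They all have the same null sets, and they are full exactly when $\mu$ is. By uniqueness of Laplace transforms, $L_1^\mu(\cdot)$ determines $\mu$. Differentiating \eqref{eq:Lj} gives
\begin{equation}\label{eq:rec}
s\frac{d}{ds}L_j^\mu(s)=j\bigl(L_j^\mu(s)-L_{j+1}^\mu(s)\bigr).
\end{equation}

\section{Conditional Limits from $d+1$ Concomitants}
Our main result is the following equivalence.

\begin{theo}\label{th:main}
Let $X$ have a continuous distribution function, let $Y\in\R^d$, and let $g_n\in G$. The following statements are equivalent.\\
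(i) $(X,Y)$ has a conditional limit with norming $g_n$.\\
(ii) For each $j=1,\ldots,d+1$ the vector $g_n^{-1}Y_{j,n}$ has a limit law $L_j$, and $L_1$ is full.\\
(iii) There are $A\in\mathfrak g$ and a law $\nu$ such that for every $k\ge1$
\begin{equation}\label{eq:joint}
\bigl(g_n^{-1}Y_{j,n}\bigr)_{j\le k}\todis\bigl(e^{-A\ln\Gamma_j}\xi_j\bigr)_{j\le k},\quad n\to\infty,
\end{equation}
where $\xi_1,\xi_2,\ldots$ are independent with law $\nu$ and independent of $(\Gamma_j)$, and the first component of the limit is full.

If they hold, then $\mu_n\to dt\,K_t(dy)$ with $K_t=e^{-A\ln t}\nu$. In (ii) the number $d+1$ may be replaced by $r+2$, where $r\le d-1$ is the largest dimension of an orbit in $\R^d$ of the symmetry group of $L_1$.
\end{theo}

Thus two concomitants suffice whenever $L_1$ has a finite symmetry group, and in particular when $d=1$. The bound is largest for spherical limits, and in general it cannot be improved.

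\begin{theo}\label{th:sharp}
For every $d\ge1$ there are a pair $(X,Y)$ with a density on $\R\times\R^d$ and Euclidean motions $g_n$ such that $g_n^{-1}Y_{j,n}$ has a full limit law for each $j=1,\ldots,d$, while $(X,Y)$ has no conditional limit under any affine norming.
\end{theo}

\begin{remark}
(a) The new part of Theorem \ref{th:main} is that (ii) implies (i). The passage from conditional laws to concomitants is the standard argument of the works quoted in the Introduction. The role of one-parameter groups in conditional limits is known from Heffernan and Resnick (2007) and Balkema and Embrechts (2007).\\
(b) By \eqref{eq:rec}, each further concomitant reveals one more derivative, with respect to the sample size, of the law of the top one. The proof follows the resulting chain of symmetry groups until it stabilises. This device is borrowed from the work of Singer (1960) on infinitesimally homogeneous Riemannian spaces.\\
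(c) Theorem \ref{th:sharp} concerns the individual laws of the concomitants. If joint convergence is assumed, the least sufficient number lies between $2$ and $d+1$. We do not determine it for $d\ge2$.
\end{remark}

\section{A Single Concomitant}
In this section $d=1$. By Theorem \ref{th:sharp}, convergence of the top concomitant does not always force a conditional limit. Whether it does depends on the following property of the limit law.

\begin{de}
A non-degenerate law $L$ on $\R$ is gamma divisible if one of the following holds.\\
(G1) There is $c\ne0$ such that, for every $k\ge1$, $L$ is the law of $\xi_k+c\,\Gamma_k/k$.\\
(G2) There are $c\neq0$ and $y_0\in\R$ such that, for every $k\ge1$, $L$ is the law of $y_0+(\xi_k-y_0)\exp(c\,\Gamma_k/k)$.\\
Here $\xi_k$ is some random variable independent of $\Gamma_k$, whose law may depend on $k$.
\end{de}

Equivalently, there is a non-zero $A\in\mathfrak g$ such that $L$ is the law of $e^{(\Gamma_k/k)A}\xi_k$ for every $k$.

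\begin{theo}\label{th:one}
Let $d=1$ and let $L$ be a non-degenerate law on $\R$.\\
a) Suppose that $L$ is not gamma divisible. If $X$ has a continuous distribution function and $g_n^{-1}Y_{1,n}\todis L$, then $\mu_n\to dt\,L(dy)$. In particular, $(X,Y)$ has a conditional limit.\\
b) Suppose that $L$ is gamma divisible. Then there are a pair $(X,Y)$ with $X$ uniform and maps $g_n\in G$ such that $g_n^{-1}Y_{1,n}\todis L$, while $(X,Y)$ has no conditional limit under any affine norming.\\
c) The distribution function of a gamma divisible law is real analytic except possibly at one point.
\end{theo}

An effect similar to b) is familiar from Darling and Kac (1957). There, occupation times up to an independent exponential time have exponential limits without any regular variation, whereas limits at fixed times require it. Two examples illustrate the theorem.

{\bf Example 1.} [Bounded and discrete limits] A non-degenerate law with bounded support, or with at least two atoms, is not gamma divisible, by c). For such a limit, convergence of the top concomitant alone implies the conditional limit. By Theorem \ref{th:ind} below, it also implies that the top $k$ concomitants are asymptotically independent with the same law, for every fixed $k$.

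{\bf Example 2.} [Kotz limits] Let $|\eta|^p\sim Gamma(\alpha,1/p)$ with $\alpha,p>0$, and let the sign of $\eta$ be independent of $|\eta|$. The standard Gaussian and exponential laws are special cases. By the beta--gamma identity,
$$|\eta|^p\stackrel{d}{=}Z\exp\Bigl(-\sum_{j=0}^{k-1}\frac{E_j}{\alpha+j}\Bigr),$$
where $Z\sim Gamma(\alpha+k,1/p)$ and the unit exponential variables $E_j$ are independent. An exponential law has every exponential law of larger rate as a convolution factor, and $\alpha+j\le(\alpha+1)k$. Hence (G2) holds with $y_0=0$ and $c=-1/(p(\alpha+1))$. The top concomitant can therefore have any Kotz limit when no conditional limit exists.

\section{Asymptotic Independence and Kotz Approximation}
When the limiting concomitants are independent, two of them suffice in every dimension.

\begin{theo}\label{th:ind}
Let $X$ have a continuous distribution function, let $g_n\in G$, and let $L$ be a full law on $\R^d$. The following statements are equivalent.\\
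(i) For every $t>0$, the law of $g_n^{-1}Y$ given $U\le t/n$ converges to $L$.\\
(ii) $(g_n^{-1}Y_{j,n})_{j\le k}\todis L^{\otimes k}$ for every $k\ge1$.\\
(iii) $(g_n^{-1}Y_{1,n},g_n^{-1}Y_{2,n})\todis L\otimes L'$ for some law $L'$.\\
(iv) $g_n^{-1}Y_{1,n}\todis L$ and $g_n^{-1}Y_{2,n}\todis L$.
\end{theo}

For bivariate $W_p$ scale mixtures, Theorem 5.1 of Hashorva (2008) gives conditions on the radius and on $W_p$ under which
\begin{equation}\label{eq:H}
\Bigl(\frac{Y_{j,n}-B_n}{A_n}\Bigr)_{j\le k}\todis(\eta_1,\ldots,\eta_k),
\end{equation}
with constants $A_n>0$, $B_n$ and independent copies $\eta_j$ of a Kotz variable $\eta$. By Theorem \ref{th:ind}, for any bivariate pair with $H$ continuous, \eqref{eq:H} with $k=2$ is equivalent to the Kotz approximation
$$\lim_{n\to\infty}\pk{Y\le A_ny+B_n\mid H(X)>1-t/n}=\pk{\eta\le y},\quad y\in\R,\ t>0.$$
By Example 2, $k=1$ is not sufficient for general pairs.

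\section{Proofs}
Three lemmas prepare the proof of the main theorem. By a {\it limit point} we mean a limit in $\M$ of a subsequence of $(\mu_n)$.

\begin{lem}\label{lem:lim}
a) If $g_n^{-1}Y_{1,n}$ is tight, then every subsequence of $(\mu_n)$ has a limit point.\\
b) Let $\mu_n\to\mu$ along a subsequence, let $s>0$ and put $m=\lfloor sn\rfloor$. Along this subsequence $(g_n^{-1}Y_{j,m})_{j\le k}$ converges in distribution to
$$J_k^\mu(s):=\int_{0<t_1<\cdots<t_k}s^ke^{-st_k}\,K_{t_1}\otimes\cdots\otimes K_{t_k}\,dt_1\cdots dt_k,$$
whose $j$th margin is $L_j^\mu(s)$.\\
c) Suppose that $g_n^{-1}Y_{j,n}\todis L_j$ for $j\le k$, with $L_1$ full. For each limit point $\mu$ we have $L_j^\mu(1)=L_j$, and for each $s>0$ there is $h\in G$ with $L_j^\mu(s)=hL_j$ for all $j\le k$. If the convergence is joint, with limit $J$, then $h$ can be chosen so that also $J_k^\mu(s)=(h\times\cdots\times h)J$.\\
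d) Suppose that $(X,Y)$ has a conditional limit under some norming. If $\mu,\mu'$ are full limit points for the norming $g_n$, then there is $h\in G$ with $L_1^{\mu'}(s)=hL_1^\mu(s)$ for all $s>0$.
\end{lem}

\begin{proof}
Given the ordered $U$-values, the concomitants are independent and follow the corresponding conditional laws of $Y$. Hence, for bounded continuous $f$,
\begin{equation}\label{eq:mix}
\E f\bigl((g_n^{-1}Y_{j,m})_{j\le k}\bigr)=\int f(y_1,\ldots,y_k)\,q_n(t_1,\ldots,t_k)\prod_{j\le k}\mu_n(dt_j,dy_j),
\end{equation}
where $q_n$ is the density of $(nU_{1:m},\ldots,nU_{k:m})$.

a) For $k=s=1$ and large $n$ we have $q_n(t)=(1-t/n)^{n-1}\ge e^{-c}/2$ on $(0,c]$. So $(\mu_n)$ is tight on $(0,c]\times\R^d$, where its first margin is Lebesgue measure. A diagonal argument gives the claim.

b) By Scheff\'e's lemma, $q_n$ converges in $L^1$ to $q=s^ke^{-st_k}1_{\{0<t_1<\cdots<t_k\}}$. In \eqref{eq:mix} we may therefore replace $q_n$ by $q$ and, at a uniformly small cost, restrict to $t_k\le c$. The claim follows since $q$ is continuous outside a Lebesgue null set.

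c) By b), $L_j^\mu(1)=L_j$, so $L_1^\mu(s)$ is full for all $s$. Apply convergence of types to $g_m^{-1}Y_{1,m}$ and $g_n^{-1}Y_{1,m}$. Along a further subsequence $g_n^{-1}g_m$ converges to some $h\in G$, and by b) this $h$ has the stated properties.

d) Let $\tilde\mu$ be the conditional limit under the norming $\tilde g_n$. By convergence of types, $g_n^{-1}\tilde g_n$ converges to some $h_1\in G$ along a subsequence on which $\mu_n\to\mu$. By b), $L_1^\mu(s)=h_1L_1^{\tilde\mu}(s)$ for all $s$. The same argument applies to $\mu'$.
\end{proof}

For $A\in\mathfrak g$ and a law $L$, let $AL$ denote the tempered distribution
$$f\mapsto\frac{d}{d\tau}(e^{\tau A}L)(f)\Big|_{\tau=0}.$$
It is linear in $A$. Since $\frac{d}{d\tau}(e^{\tau A}L)(f)=(AL)(f\circ e^{\tau A})$, we have $AL=0$ if and only if $e^{\tau A}L=L$ for all $\tau$.

\begin{lem}\label{lem:lift}
In the setting of Lemma \ref{lem:lim} c), there is a smooth curve $h:(0,\infty)\to G$ with $h(1)=\id$ and $L_j^\mu(s)=h(s)L_j$ for $j\le k$. If $d=1$, it can be taken real analytic.
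\end{lem}

\begin{proof}
Let $S$ be the compact group of common symmetries of $L_1,\ldots,L_k$. By convergence of types, $gS\mapsto(gL_j)_{j\le k}$ is a homeomorphism of $G/S$ onto its image. Thus $(L_j^\mu(s))_{j\le k}$ defines a continuous curve in $G/S$.

Put $f_c(y)=\exp(-\sum_i(y_i-c_i)^2)$ for $c\in\R^d$. The functions $gS\mapsto(gL_j)(f_c)$ are real analytic. Indeed, $f_c(gy)$ is holomorphic in $g$, and bounded uniformly in $y\in\R^d$, on a complex neighbourhood of any point of $G$.

Suppose that the differentials of all these functions vanish on the vector tangent to $\tau\mapsto e^{\tau A}gS$ at $\tau=0$. Then the convolution of $A(gL_j)$ with a Gaussian density vanishes, so $A(gL_j)=0$ for $j\le k$. Hence $e^{\tau A}gS=gS$, and the tangent vector is zero. Finitely many of the functions therefore form an analytic chart near any given point of $G/S$.

In such a chart our curve has coordinates $L_j^\mu(s)(f_c)$, which are analytic in $s$. A smooth curve in $G/S$ lifts smoothly to $G$. For $d=1$ the group $S$ is finite, so the lift is analytic.
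\end{proof}

For a compact subgroup $S$ of $G$, let $S^\circ$ be its identity component and $r(S)$ the largest dimension of its orbits in $\R^d$. The orbits are compact submanifolds without boundary, so $r(S)=r(S^\circ)\le d-1$.

\begin{lem}\label{lem:orb}
Let $S'\subset S$ be compact connected subgroups of $G$ with $r(S')=r(S)$. Then every $S'$-invariant law is $S$-invariant.
\end{lem}

\begin{proof}
The dimension of $S'y$ is the rank of $A\mapsto A(y)$ on the Lie algebra of $S'$. It equals $r(S')$ outside the zero set of a non-zero polynomial in $y$, hence on a dense set. For $y$ in this set, $S'y$ is a compact submanifold of the connected manifold $Sy$ and has the same dimension. Thus $S'y=Sy$. This orbit carries only one $S'$-invariant law, so the Haar averages satisfy
$$\int_{S'}f(gy)\,dg=\int_Sf(gy)\,dg$$
for bounded continuous $f$. By continuity the identity holds for all $y$. Integrating it against an $S'$-invariant law shows that this law equals its own average over $S$.
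\end{proof}

\noindent{\sc Proof of Theorem \ref{th:main}.}
Lemma \ref{lem:lim} b) shows that (i) implies (ii), and clearly (iii) implies (ii). Assume now that $g_n^{-1}Y_{j,n}\todis L_j$ for $j\le r+2$, with $L_1$ full. We prove (i) and (iii).

Let $S_j$ be the group of common symmetries of $L_1,\ldots,L_j$. The $r+2$ integers
$$r=r(S_1)\ge r(S_2)\ge\cdots\ge r(S_{r+2})\ge0$$
cannot all be different. Fix $k\in\{2,\ldots,r+2\}$ with $r(S_{k-1})=r(S_k)$. By Lemma \ref{lem:orb}, $L_k$ is $S_{k-1}^\circ$-invariant. Hence $S_{k-1}^\circ=S_k^\circ=:S$, and the Lie algebra of $S$ is
$$\mathfrak s=\{B\in\mathfrak g:\ BL_j=0\text{ for }j<k\}.$$

Let $\mu$ be any limit point. Take the curve $h$ of Lemma \ref{lem:lift} for $L_1,\ldots,L_k$, and put $\gamma(\tau)=h(e^\tau)$ and $B(\tau)=\gamma(\tau)^{-1}\gamma'(\tau)$. Applying $\gamma(\tau)^{-1}$ to \eqref{eq:rec} shows that every $B(\tau)$ solves the linear system
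\begin{equation}\label{eq:sys}
BL_j=j(L_j-L_{j+1}),\quad j<k.
\end{equation}
This system depends on neither $\tau$ nor $\mu$. Fix one solution $A$ once and for all. Then $B(\tau)-A\in\mathfrak s$.

Each $g\in S$ fixes all of $L_1,\ldots,L_k$, so $gAg^{-1}$ also solves \eqref{eq:sys}, and $gAg^{-1}-A\in\mathfrak s$. Differentiating in $g$ gives $[\mathfrak s,A]\subset\mathfrak s$. Consequently, conjugation by $e^{\tau A}$ preserves $\mathfrak s$ and $S$. The curve $q(\tau)=\gamma(\tau)e^{-\tau A}$ starts at $\id$ and satisfies
$$q(\tau)^{-1}q'(\tau)=e^{\tau A}\bigl(B(\tau)-A\bigr)e^{-\tau A}\in\mathfrak s.$$
So $q(\tau)\in S$, whence $\gamma(\tau)\in Se^{\tau A}=e^{\tau A}S$. Therefore
\begin{equation}\label{eq:orbit}
L_1^\mu(s)=e^{A\ln s}L_1,\quad s>0.
\end{equation}
The right side does not depend on $\mu$, so there is only one limit point. It is full, and Lemma \ref{lem:lim} a) yields (i).

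By \eqref{eq:orbit}, $L_1^\mu(cs)=e^{A\ln c}L_1^\mu(s)$ for $c,s>0$. Inverting the Laplace transform gives $K_{t/c}=e^{A\ln c}K_t$ for almost every $t$, for each $c$. By Fubini's theorem, $e^{A\ln t}K_t$ equals a fixed law $\nu$ for almost every $t$. Now \eqref{eq:joint} is Lemma \ref{lem:lim} b) with $s=1$.\hfill$\Box$

\medskip
\noindent{\sc Proof of Theorem \ref{th:sharp}.}
We move a spherical law along a helix whose last curvature is not seen by the top $d$ concomitants, and then let this curvature oscillate slowly.

{\it Step 1: helices.} For $\kappa\in[1,2]$ put $\kappa_{d-1}=\kappa$, and $\kappa_i=1$ for $0\le i<d-1$. Let $\Omega$ be the $d\times d$ matrix with $\Omega_{i+1,i}=-\Omega_{i,i+1}=\kappa_i$ for $1\le i<d$ and all other entries zero. For a small $\varepsilon>0$ define
$$A_\kappa(y)=\varepsilon(\kappa_0e_1+\Omega y),\qquad b_\kappa(\tau)=e^{\tau A_\kappa}(0)=\varepsilon\kappa_0\int_0^\tau e^{\varepsilon\sigma\Omega}e_1\,d\sigma,$$
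where $e_1$ is the first unit vector. The maps $e^{\tau A_\kappa}$ are Euclidean motions, and $b_\kappa^{(m)}(0)=\varepsilon^m\kappa_0\Omega^{m-1}e_1$ for $m\ge1$. For $m<d$ this vector does not depend on $\kappa$. For $m=d$ only its last coordinate does, and that coordinate is $\varepsilon^d\kappa$. In particular,
\begin{equation}\label{eq:curv}
|b_1^{(d)}(0)|\ne|b_2^{(d)}(0)|.
\end{equation}
The function $b_\kappa$ is entire. If $\varepsilon$ is small, then $|b_\kappa'|\le4\varepsilon$ on the strip $|\mathrm{Im}\,\tau|\le\pi$. On this strip $|b_\kappa(\tau)|\le4\varepsilon|\tau|$ and $|\mathrm{Im}\,b_\kappa(\tau)|\le4\pi\varepsilon\le1/2$.

{\it Step 2: a family of limit measures.} Let $L$ have density $\ell(y)=c_d(1+y\cdot y)^{-d}$, where the product is extended bilinearly to $\mathbb C^d$. If $|\mathrm{Im}\,z|\le1/2$, then $|1+z\cdot z|\ge(1+|z|^2)/2$. Take $z=y-w$ with $y\in\R^d$ and $|\mathrm{Im}\,w|\le1/2$. Since $y\cdot y-z\cdot z=2z\cdot w+w\cdot w$, we obtain
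\begin{equation}\label{eq:ratio}
|\ell(y-w)|\le C,\qquad\Bigl|\frac{\ell(y-w)}{\ell(y)}-1\Bigr|\le C\bigl(|w|+|w|^{2d}\bigr),
\end{equation}
with $C$ depending only on $d$. Hence $\ell(y-b_\kappa(\ln s))/s$ is holomorphic and bounded by $C/|s|$ for $|\arg s|<\pi$. Such a function is the Laplace transform of its Hankel integral (see Arendt et al.\ (2011), Section 2.6), which after a change of variable reads
$$k_\kappa(t,y)=\frac1{2\pi i}\int_{\mathcal C}e^s\,\ell\bigl(y-b_\kappa(\ln s-\ln t)\bigr)\frac{ds}s,\quad t>0.$$
Here $\mathcal C$ consists of the rays $\arg s=\pm3\pi/4$, $|s|\ge1$, joined by the arc of the unit circle through $1$, and is oriented upwards.

By symmetry $k_\kappa$ is real. Since $(2\pi i)^{-1}\int_{\mathcal C}e^s\,ds/s=1$, the bound \eqref{eq:ratio} gives
$$k_\kappa(1,y)=\ell(y)(1+O(\varepsilon))$$
uniformly in $y$ and $\kappa$. Fix $\varepsilon$ so small that this is positive, and let $\nu_\kappa$ have density $k_\kappa(1,\cdot)$. By dominated convergence, $\nu_\kappa$ depends continuously on $\kappa$.

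For real $\tau$ and $\sigma$ we have $\ell(y-b_\kappa(\tau+\sigma))=\ell(e^{-\tau A_\kappa}y-b_\kappa(\sigma))$. This extends analytically to $\sigma$ in the strip. Thus $k_\kappa(t,\cdot)$ is the density of $e^{-A_\kappa\ln t}\nu_\kappa$. Integrating $\int_0^\infty e^{-t}k_\kappa(t,y)\,dt=\ell(y)$ over $y$ shows that $\nu_\kappa$ is a probability law. So $\mu^\kappa:=k_\kappa(t,y)\,dt\,dy$ belongs to $\M$, and
\begin{equation}\label{eq:helix}
L_1^{\mu^\kappa}(e^\tau)\ \text{ has density }\ \ell(y-b_\kappa(\tau)).
\end{equation}
By \eqref{eq:rec}, $L_j^{\mu^\kappa}(1)$ is determined by the derivatives of $b_\kappa$ at $0$ of order less than $j$. For $j\le d$ it therefore does not depend on $\kappa$.

{\it Step 3: slow oscillation.} Put $\kappa(\tau)=\frac32+\frac12\sin\ln(1+\tau)$ for $\tau\ge0$, and solve $\gamma'(\tau)=\gamma(\tau)A_{\kappa(\tau)}$ with $\gamma(0)=\id$. Let $U$ be uniform and $X=1-U$. Given $U=e^{-\tau}$, let $Y$ have law $\gamma(\tau)\nu_{\kappa(\tau)}$. Set $g_n=\gamma(\ln n)$.

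Suppose that $\kappa(\ln n)\to\kappa$ along a subsequence. Since $\kappa'(\tau)\to0$, we have $g_n^{-1}\gamma(\ln n+\sigma)\to e^{\sigma A_\kappa}$ for each $\sigma$, and hence $\mu_n\to\mu^\kappa$. By Step 2 and Lemma \ref{lem:lim} b), for each $j\le d$ the whole sequence $g_n^{-1}Y_{j,n}$ converges to a full law.

Both $\mu^1$ and $\mu^2$ are limit points. If a conditional limit existed, Lemma \ref{lem:lim} d) would give $h\in G$ mapping the laws \eqref{eq:helix} for $\kappa=1$ to those for $\kappa=2$. At $\tau=0$ this says that $hL=L$, so $h$ is an orthogonal linear map. Comparing modes gives $hb_1(\tau)=b_2(\tau)$ for all $\tau$, which contradicts \eqref{eq:curv}.\hfill$\Box$

\medskip
Both directions of Theorem \ref{th:one} rest on the tree function
$$T(\zeta)=\sum_{n\ge1}\frac{n^{n-1}}{n!}\zeta^n,\quad|\zeta|<1/e,$$
which satisfies $T=\zeta e^T$ and $|T|<1$ (see Corless et al.\ (1996)). Write $[\zeta^n]$ for the coefficient of $\zeta^n$, and let $0^0=1$. Lagrange inversion gives, for $n\ge j\ge1$,
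\begin{equation}\label{eq:tree}
[\zeta^n]T^j=\frac{jn^{n-j-1}}{(n-j)!}\le j\,[\zeta^n]T,\qquad
[\zeta^n]\frac{T^j}{1-T}=\frac{n^{n-j}}{(n-j)!}\le\frac{n^n}{n!}=[\zeta^n]\frac1{1-T}.
\end{equation}
It follows that for $\Phi$ analytic near $0$, with $\partial$ denoting differentiation,
\begin{equation}\label{eq:abel}
[\zeta^k]\frac{\Phi(-\varepsilon T)}{1-T}=\frac{k^k}{k!}\Bigl(1-\frac{\varepsilon\partial}k\Bigr)^k\Phi(0),\quad k\ge1.
\end{equation}

\begin{lem}\label{lem:div}
Let $d=1$ and let $L$ be non-degenerate. Suppose that $L_1^\mu(s)=h(s)L$ for some $\mu\in\M$ and some non-constant real analytic curve $h:(0,\infty)\to G$ with $h(1)=\id$. Then $L$ is gamma divisible, and its distribution function $F$ is real analytic except possibly at one point.
\end{lem}

\begin{proof}
Write $h(s)^{-1}y=z(s,y)=a(s)y+b(s)$, where $a>0$, and put $v(y)=a'(1)y+b'(1)$. Replacing $K_t$ by $h(s_0)^{-1}K_{t/s_0}$ replaces $h(s)$ by $h(s_0)^{-1}h(s_0s)$. After such a change, and a shift of the origin, one of the following cases holds:

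(1) $a\equiv1$ and $v\equiv\beta\ne0$;

(2) $v(y)=\alpha y$ with $\alpha\neq0$, and $b\equiv0$;

(3) $v(y)=\alpha y$ with $\alpha\ne0$, and $b\not\equiv0$.

\noindent Put $\alpha=0$ in case (1). Let $D=\R\setminus\{0\}$ in case (2), and $D=\R$ otherwise.

{\it Step 1: regularity.} For each $y$, the function $F(z(s,y))=L_1^\mu(s)((-\infty,y])$ is analytic in $s$. Hence $F$ is analytic near $z(s,y)$ whenever $\partial_sz(s,y)\ne0$. Taking $s=1$ covers all points with $v(y)\neq0$. In case (3), the function $y(s)=-b(s)/a(s)$ is non-constant, $z(s,y(s))=0$, and $(\partial_sz)(s,y(s))=-a(s)y'(s)$. So in this case $F$ is analytic at $0$ as well. In all cases $F$ is analytic on $D$.

Let $\ell=F'$ on $D$. For $y\in D$ the function
$$\psi_y(s):=\frac{a(s)\ell(z(s,y))}s=\lim_{\delta\downarrow0}\frac1\delta\int_0^\infty e^{-st}K_t((y,y+\delta])\,dt$$
is completely monotone, being a pointwise limit of such functions. In case (3) we have $\ell>0$ everywhere. Indeed, $\ell(y)=0$ would force $\psi_y\equiv0$. As $z(\cdot,y)$ is non-constant, the analytic density $\ell$ would vanish on an interval, and hence identically.

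{\it Step 2: differential inequalities.} Let $\varphi_u$ be the flow of $v$, that is, $\varphi_u(y)=y+\beta u$ in case (1) and $\varphi_u(y)=e^{\alpha u}y$ otherwise. Put $\Phi_y(u)=e^{\alpha u}\ell(\varphi_u(y))$. We claim that for some $\varepsilon>0$
\begin{equation}\label{eq:ineq}
\Bigl(1-\frac{\varepsilon\partial}k\Bigr)^k\Phi_y(0)\ge0,\quad k\ge1,\ y\in D.
\end{equation}

Consider first case (3) with $|y|\le1$. The functions $\Phi_y$ are holomorphic and uniformly bounded on a fixed disc about $0$, and $\Phi_y(0)$ is bounded away from zero. So $|\Phi_y^{(j)}(0)|\le j!\,C^j\Phi_y(0)$ for a constant $C$. Since $\binom kjk^{-j}\le1/j!$, \eqref{eq:ineq} holds for these $y$ whenever $C\varepsilon\le1/2$.

For all remaining $y$, in any of the three cases, put
$$V_y(s)=\begin{cases}b(s)/\beta&\text{in case (1),}\\ \alpha^{-1}\ln\bigl(a(s)+b(s)/y\bigr)&\text{otherwise,}\end{cases}\qquad R_y(s)=\frac{s\,e^{\alpha V_y(s)}}{a(s)}.$$
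Then $V_y(1)=0$ and $V_y'(1)=R_y(1)=1$. Near $s=1$ we have $z(s,y)=\varphi_{V_y(s)}(y)$, and so
$$\Phi_y(V_y(s))=R_y(s)\psi_y(s).$$
The functions $V_y$ and $R_y$ are holomorphic and bounded on a fixed disc about $1$, uniformly in these $y$. The local inverse $\sigma_y$ of $V_y$ therefore exists on a fixed disc about $0$, and Cauchy's estimates give
$$1-\sigma_y(-u)=u+\sum_{j\ge2}c_ju^j,\qquad R_y(\sigma_y(-u))=1+\sum_{j\ge1}d_ju^j,\qquad|c_j|,|d_j|\le C^j,$$
with $C$ independent of $y$. Choose $\varepsilon$ so small that $\sum_{j\ge2}j(C\varepsilon)^j\le\varepsilon$ and $\sum_{j\ge1}(C\varepsilon)^j\le1$. By \eqref{eq:tree}, both series
$$1-\sigma_y(-\varepsilon T(\zeta))\qquad\text{and}\qquad\frac{R_y(\sigma_y(-\varepsilon T(\zeta)))}{1-T(\zeta)}$$
have non-negative coefficients. By complete monotonicity, $\psi_y(s)$ is a power series in $1-s$ with non-negative coefficients. Hence
$$\frac{\Phi_y(-\varepsilon T)}{1-T}=\frac{R_y(\sigma_y(-\varepsilon T))}{1-T}\,\psi_y(\sigma_y(-\varepsilon T))$$
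has non-negative coefficients, and \eqref{eq:abel} gives \eqref{eq:ineq}.

{\it Step 3: divisibility.} Since $\Phi_y(u+u')=e^{\alpha u}\Phi_{\varphi_u(y)}(u')$, \eqref{eq:ineq} shows that $\Psi_y:=(1-\varepsilon\partial/k)^k\Phi_y$ is non-negative on all of $\R$. Take $y=0$ in case (1) and $y=\pm1$ otherwise. Up to a constant factor, $\Phi_y$ is the density of $L$ on the orbit $\{\varphi_u(y):u\in\R\}$ in the coordinate $u$. In particular it is integrable.

Integrate $\Psi_y$ against $\chi(u/R)$, where $\chi$ is a smooth compactly supported function that equals $1$ near $0$ and is non-increasing in $|u|$. Integrating by parts and letting $R\to\infty$ gives $\int\Psi_y=\int\Phi_y$. Taking Fourier transforms now shows that $\Phi_y$ is the convolution of $\Psi_y$ with the law of $-\varepsilon\Gamma_k/k$.

Define the law of $\xi_k$ by replacing $\Phi_y$ with $\Psi_y$ on each orbit, keeping a possible atom of $L$ at the fixed point $0$. Then $L$ is the law of $\varphi_{-\varepsilon\Gamma_k/k}(\xi_k)$, which is (G1) or (G2).
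\end{proof}

\noindent{\sc Proof of Theorem \ref{th:one}.}
a) Let $\mu$ be a limit point. By Lemma \ref{lem:lift}, $L_1^\mu(s)=h(s)L$ with $h$ analytic and $h(1)=\id$. By Lemma \ref{lem:div}, $h$ is constant. Hence $\mu=dt\,L(dy)$, and Lemma \ref{lem:lim} a) completes the proof.

b) Let $L$ be the law of $e^{(\Gamma_k/k)A}\xi_k$ for all $k\ge1$, with $A\ne0$. Denote the law of $\xi_k$ by $\lambda_k$, and put $\lambda_0=L$. We first show that
\begin{equation}\label{eq:gen}
\sum_{k\ge0}\frac{k^k\zeta^k}{k!}\lambda_k=\frac{e^{-T(\zeta)A}L}{1-T(\zeta)},\quad0<\zeta<1/e.
\end{equation}
For bounded continuous $f$ put $F_k(u)=(e^{uA}\lambda_k)(f)$. For $k\ge1$ we have $F_0(u)=\E F_k(u+\Gamma_k/k)$, so $F_k=(1-\partial/k)^kF_0$ in the sense of distributions. By \eqref{eq:abel},
$$\sum_{k\ge0}\frac{(k-x)^k\zeta^k}{k!}=\frac{e^{-xT(\zeta)}}{1-T(\zeta)},$$
and the series converges locally uniformly in $x\in\mathbb C$. Consider the bounded continuous functions $\sum_kk^k\zeta^kF_k(u)/k!$ and $F_0(u-T(\zeta))/(1-T(\zeta))$, where the series converges uniformly in $u$. By the last display, their distributional Fourier transforms agree on all smooth test functions of compact support. So the two functions are equal, and $u=0$ gives \eqref{eq:gen}.

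Fix $\zeta_0\in(0,1/e)$, and put $\theta(s)=T(\zeta_0e^{-s})$ and $\theta_0=\theta(0)<1$. Define
$$w(t)=1-\sum_{1\le j\le t}\frac{j^{j-1}\zeta_0^j}{j!},\qquad N_t=\sum_{0\le k\le t}\frac{k^k\zeta_0^k}{k!}\,w(t-k)\,\lambda_k,\quad t\ge0.$$
The function $w$ decreases to $1-\theta_0>0$ and has Laplace transform $(1-\theta(s))/s$. By \eqref{eq:gen},
\begin{equation}\label{eq:block}
\int_0^\infty se^{-st}N_t\,dt=e^{-\theta(s)A}L,\quad s>0.
\end{equation}
The measure $N_t$ is non-negative and is constant in $t$ on each interval $[k,k+1)$. Taking total masses in \eqref{eq:block} shows that it is a probability law. Moreover $N_t=L$ for $t<1$, and by \eqref{eq:gen} $N_t\to e^{-\theta_0A}L$ in total variation as $t\to\infty$.

We now repeat this kernel on widely separated scales. Put $u_i=e^{-i^2}$ for $i\ge0$. Let $U$ be uniform and $X=1-U$. Given $U=u\in[u_i,u_{i-1})$, let $Y$ have law $P_u:=e^{i\theta_0A}N_{u/u_i}$. For $n\ge2$ define $i=i(n)$ and $g_n$ by
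$$\sqrt{u_iu_{i+1}}\le1/n<\sqrt{u_iu_{i-1}},\qquad g_n=e^{(i\theta_0-\theta(nu_i))A}.$$
Fix $t>0$ and put $u=t/n$. Then $u/u_{i+1}\to\infty$ and $u/u_{i-1}\to0$ as $n\to\infty$. We claim that in total variation
\begin{equation}\label{eq:TV}
\bigl\|P_{t/n}-e^{i\theta_0A}N_{t/(nu_i)}\bigr\|\to0.
\end{equation}
For large $n$ with $u\ge u_i$ the two laws are equal. For large $n$ with $u<u_i$ the second law is $e^{i\theta_0A}L$. The first is then $e^{(i+1)\theta_0A}N_{u/u_{i+1}}$, which differs from it by $o(1)$. This proves \eqref{eq:TV}.

By \eqref{eq:TV}, dominated convergence and Scheff\'e's lemma, the law of $Y_{1,n}$ is within $o(1)$, in total variation, of
$$\int_0^\infty e^{-t}e^{i\theta_0A}N_{t/(nu_i)}\,dt=g_nL,$$
where the equality is \eqref{eq:block}. Thus $g_n^{-1}Y_{1,n}\todis L$.

Along $n=\lceil i/u_i\rceil$ we have $nu_i\to\infty$, and \eqref{eq:TV} gives the limit point $dt\,L(dy)$. Along $n=\lceil1/u_i\rceil$ it gives the limit point $\mu$ with $K_t=e^{\theta(1)A}N_t$, for which
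\begin{equation}\label{eq:nonconst}
L_1^\mu(s)=e^{(\theta(1)-\theta(s))A}L.
\end{equation}
This is not constant in $s$, since the symmetry group of $L$ is finite. For the first limit point the corresponding family is constant. By Lemma \ref{lem:lim} d), no conditional limit exists.

c) Apply Lemma \ref{lem:div} to \eqref{eq:nonconst}.\hfill$\Box$

\medskip
\noindent{\sc Proof of Theorem \ref{th:ind}.}
Statement (i) says that $\mu_n\to dt\,L(dy)$. It implies (ii) by Lemma \ref{lem:lim} b), and (ii) implies (iii) and (iv). It remains to show that under (iii) or (iv) every limit point $\mu$ equals $dt\,L(dy)$.

Under (iv), Lemma \ref{lem:lim} c) gives $L_1^\mu(s)=L_2^\mu(s)$ for all $s$. By \eqref{eq:rec}, $L_1^\mu(s)=L$ for all $s$, as required.

Under (iii), the same lemma shows that $J_2^\mu(s)$ is a product law for every $s$. For bounded continuous $f$ put
$$k(t)=K_t(f),\qquad m(t)=\frac1t\int_0^tk(u)\,du,$$
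so that $tm'(t)=k(t)-m(t)$ almost everywhere. Let $\E_s$, $\mathrm{Var}_s$ and $\mathrm{Cov}_s$ refer to the density $s^2te^{-st}$, $t>0$. Then
$$J_2^\mu(s)(f\otimes f)=\E_s(mk),\quad J_2^\mu(s)(f\otimes1)=\E_sm,\quad J_2^\mu(s)(1\otimes f)=\E_sk.$$
Hence $\mathrm{Cov}_s(m,k)=0$ for all $s>0$.

For locally Lipschitz $\phi$ with $\phi$ and $t\phi'(t)$ bounded, $s\frac d{ds}\E_s\phi=-\E_s(t\phi')$. Applying this to $m$ and $m^2$, we find that $V(s)=\mathrm{Var}_s(m)$ satisfies
$$sV'(s)=-2\,\mathrm{Cov}_s(m,k-m)=2V(s).$$
So $V(s)=V(1)s^2$. Since $V$ is bounded, it vanishes. Therefore $m$ is constant, and $K_t(f)=L(f)$ for almost every $t$. As $f$ was arbitrary, $\mu=dt\,L(dy)$.\hfill$\Box$

\end{document}
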